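\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CP}{\mathcal{P}}

\title{Stochastic Sequential Covering via Maximal Free Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wu, Heidari, Grama and Szpankowski: for $T$ features drawn i.i.d.\ from an unknown distribution, every binary class of VC-dimension $d$ has a stochastic sequential cover of log-size $O(d\log^2T+\log T\log(1/\delta))$ at confidence $\delta$. We recover the theorem with smaller constants and for all exchangeable distributions, together with its regret bounds. The proof follows a single maximal set of \emph{free} positions backward through the sample, and its only outside ingredient is Sauer's lemma. It needs neither the one-inclusion graph of the original proof, nor the weights, deletion inequality and arithmetic coding with which Wu and Szpankowski recently obtained a sharper bound.
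\end{abstract}

\noindent\textbf{Keywords:} online learning, stochastic sequential covering, VC-dimension, backward analysis

\section{Introduction}

In online learning, a learner plays $T$ rounds against Nature. In round $t$ the learner sees a feature $\x_t\in\CX$, predicts its label, and is then shown the true label $y_t$. Its \emph{regret} is the amount by which its total loss exceeds that of the best function in a class $\CH$. We consider features that come from an unknown i.i.d.\ source, and labels that are arbitrary.

\citet{wu2022} reduced this problem to prediction with finitely many experts. Their tool is the \emph{stochastic sequential cover}: a finite set $\CG$ of experts, each reading the features in order, such that with probability at least $1-\delta$ the labels of every $h\in\CH$ are reproduced by some expert. Their main theorem (Section~3.1 of the arXiv version) states that for $T\ge e^9$, every binary class of VC-dimension $d$ has such a cover with
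\begin{equation}\label{eq-original}
\log|\CG|\le 5d\log^2T+\log T\log(1/\delta)+\log T.
\end{equation}

This paper derives (\ref{eq-original}) from the following observation.
\begin{quote}
\emph{Call a set of positions in a labeled sample free if the sample stays consistent with $\CH$ however these positions are relabeled. If a free set is maximal, then any label outside it can be recovered from the other labels, since it is the only value that keeps the set free.}
\end{quote}
An expert that knows a maximal free set therefore needs help only when the newest position belongs to that set. A free set has at most $d$ elements, so if it is chosen without regard to the order of the first $t$ features, this happens in round $t$ with probability at most $d/t$. It remains to tell the expert a maximal free set in every round at small cost. We do this by choosing the sets \emph{backward} in time, each extending what is left of the previous one.

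\paragraph{Summary of results.}
Lemma~\ref{lem-decode} turns such a sequence of free sets into an expert, and Lemma~\ref{lem-chain} constructs the sequence. A union bound then gives the following.

\medskip\noindent\textbf{Theorem~\ref{th-main} (Informally).} \emph{Every binary class of VC-dimension $d$ has a stochastic sequential cover $\CG$ for all exchangeable distributions, at confidence $\delta$, such that for $T\ge e^9$}
\[
\log|\CG|\le 4d\log^2T+\log T\log(1/\delta).
\]

This implies (\ref{eq-original}), and hence expected worst case regret $O(d\log^2T)$ under logarithmic loss (Corollary~\ref{cor-regret}). The whole proof of the theorem is in Section~\ref{sec-binary}. Section~\ref{sec-multi} shows that the same argument applies to any finite set of labels.

\paragraph{Related work.}
Learning with stochastic features and adversarial labels was introduced by \citet{lazaric2009}. We know of two earlier proofs of (\ref{eq-original}).

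The proof of \citet{wu2022} starts from the one-inclusion graph predictor of \citet{haussler1994}, whose guarantee rests on an edge density theorem and an orientation theorem. It bounds the total number of mistakes of this predictor by a reversed martingale and Bernstein's inequality, and then enumerates the mistake patterns as in \citet{bendavid2009}.

\citet{wu2026} proved the stronger bound $O(d\log T+\log(1/\delta))$, which we do not recover. They weight each labeling by the number of its free sets, which they call centered cubes. They prove an inequality for the change of these weights when a coordinate is deleted, turn the weights into a sequential probability assignment, telescope its log-loss, and round the probabilities to a finite cover by arithmetic coding. Our proof has none of these steps. It keeps one free set instead of counting all of them, and maximality takes the place of the deletion inequality. We share with both proofs the reverse exposure of a random permutation, followed by a union bound through Sauer's lemma, and we use it in the exponential moment form of \citet{wu2026}. This is an instance of backward analysis \citep{seidel1993}.

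Several other ingredients have precedents. A free set is a strongly shattered set \citep{bollobas1995} whose cube passes through the given labeling. Predicting the label that keeps a set shattered is the reconstruction rule of \citet{floyd1995} for maximum classes, and related rules appear in active learning \citep{hanneke2012} and in prediction with abstention \citep{goel2023}. Experts that spend one bit whenever both labels are possible underlie the cover of \citet{wu2022} for classes of finite Star number. What we add is the backward chain of maximal free sets, and the experts that decode it.

\section{Problem Formulation}

Let $\CH\subseteq\{0,1\}^{\CX}$ be a nonempty class of VC-dimension $d<\infty$. We write $[t]=\{1,\dots,t\}$ and $\x^t=(\x_1,\dots,\x_t)$. Logarithms are natural unless a base is shown. A \emph{sample} is a finite family $(\x_i,y_i)_{i\in S}$ of labeled features, with repetitions allowed. It is \emph{realizable} if some $h\in\CH$ has $h(\x_i)=y_i$ for all $i\in S$. Sauer's lemma \citep{sauer1972} states that any $\x^T$ has at most $\sum_{i\le d}\binom Ti\le(T+1)^d$ realizable labelings.

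For a permutation $\sigma$ of $[T]$, let $\x^\sigma=(\x_{\sigma(1)},\dots,\x_{\sigma(T)})$, and define $y^\sigma$ likewise. A distribution on $\CX^T$ is \emph{exchangeable} if it is invariant under every map $\x^T\mapsto\x^\sigma$. All i.i.d.\ distributions are exchangeable. We assume that for each $y^t$, the set of $\x^t$ on which $y^t$ is realizable is measurable. This suffices, because our construction depends on the features only through their realizable labelings.

For a loss $\ell$ and a class $\CP$ of distributions on $\CX^T$, the \emph{expected worst case minimax regret} of \citet{wu2022} is
\[
\tilde r_T(\CH,\CP)=\inf_{\phi}\sup_{\mu\in\CP}\mathbb{E}_{\x^T\sim\mu}\left[\sup_{y^T}\left(\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\CH}\sum_{t=1}^T\ell(h(\x_t),y_t)\right)\right],
\]
where $\hat y_t=\phi_t(\x^t,y^{t-1})\in[0,1]$ is the prediction in round $t$.

\section{Upper Bounds via Maximal Free Sets}

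\begin{definition}[\citealp{wu2022}]
A finite set $\CG$ of functions $\CX^*\to\{0,1\}$ is a \emph{stochastic sequential cover} of $\CH$ with respect to $\CP$, at scale $0$ and confidence $\delta$, if every $\mu\in\CP$ satisfies
\[
\Pr_{\x^T\sim\mu}\left[\forall h\in\CH\ \exists g\in\CG\ \forall t\in[T]:\ g(\x^t)=h(\x_t)\right]\ge1-\delta.
\]
\end{definition}

We first recall how a cover bounds the regret. This reduction is due to \citet{wu2022}, and we need it only for Corollary~\ref{cor-regret}.

\begin{proposition}\label{prop-regret}
Let $T\ge2$, and let $\CG$ be such a cover at confidence $1/T$. Then $\tilde r_T(\CH,\CP)$ is at most
\begin{enumerate}
\item[(i)] $\log|\CG|+2$ for the logarithmic loss $\ell(\hat y,y)=-y\log\hat y-(1-y)\log(1-\hat y)$, $y\in\{0,1\}$;
\item[(ii)] $\sqrt{(T/2)\log|\CG|}+1$ for a $[0,1]$-valued loss that is convex in $\hat y$;
\item[(iii)] $\eta^{-1}\log|\CG|+1$ for a $[0,1]$-valued $\eta$-mixable loss.
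\end{enumerate}
\end{proposition}

\begin{proof}
For (i), predict with the conditional probabilities of the mixture
\[
Q(y^t\mid\x^t)=2^{-t-1}+\frac{|\{g\in\CG: g(\x^i)=y_i\text{ for all }i\le t\}|}{2|\CG|}.
\]
The total loss is $-\log Q(y^T\mid\x^T)\le(T+1)\log2$. The best loss in $\CH$ is $0$ if $y^T$ is realizable and infinite otherwise. When the cover succeeds, every realizable $y^T$ has $Q(y^T\mid\x^T)\ge1/(2|\CG|)$. Hence $\tilde r_T\le\log(2|\CG|)+(1+1/T)\log2\le\log|\CG|+2$.

For (ii) and (iii), exponential weights and the aggregating algorithm have regret at most $\sqrt{(T/2)\log|\CG|}$ and $\eta^{-1}\log|\CG|$, respectively, against $\CG$ on every sequence \citep[Theorem~2.2 and Proposition~3.2]{cesa2006}. When the cover succeeds, the same bounds hold against $\CH$. Its failure adds at most $T\cdot(1/T)$ to the expectation.
\end{proof}

\subsection{Covering Binary Classes of Finite VC-dimension}\label{sec-binary}

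\begin{theorem}\label{th-main}
Let $\CH$ be a binary class of VC-dimension $d$, let $T\ge1$, and let $0<\delta\le1$. Then $\CH$ has a stochastic sequential cover $\CG$ with respect to all exchangeable distributions on $\CX^T$, at scale $0$ and confidence $\delta$, such that
\[
\log|\CG|\le\bigl(3d\log(T+1)+\log(1/\delta)\bigr)\log_3(2T).
\]
For $T\ge e^9$, this is at most $4d\log^2T+\log T\log(1/\delta)$.
\end{theorem}

We call a set $A\subseteq S$ \emph{free} in the sample $(\x_i,y_i)_{i\in S}$ if every labeling that agrees with $y$ outside $A$ is realizable. Subsets of free sets are free, and the empty set is free in every realizable sample. The features indexed by a free set are distinct and shattered, so a free set has at most $d$ elements. Throughout, \emph{maximal} means maximal under inclusion.

\paragraph{The experts.}
An \emph{instruction} is a pair $(b,e)\in\{0,1\}\times[T]$. Each list of $m$ instructions defines an expert $g$, which outputs labels $u_t=g(\x^t)$ and \emph{holds} certain past positions, initially none. In round $t$, call a label $a$ \emph{admissible} if the set of positions now held is free in the sample $(\x_1,u_1),\dots,(\x_{t-1},u_{t-1}),(\x_t,a)$. The expert acts as follows.
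\begin{enumerate}
\item If exactly one label is admissible, it outputs that label.
\item Otherwise it reads its next instruction $(b,e)$, outputs $b$, and holds position $t$ during rounds $t+1,\dots,e$. If no instruction is left, it outputs $0$.
\end{enumerate}
Let $\CG_m$ be the set of these experts, so that $|\CG_m|\le(2T)^m$.

\paragraph{Chains of free sets.}
A \emph{chain} for a realizable sample $(\x^T,y^T)$ is a sequence $A_1,\dots,A_T$ such that
\[
A_t\text{ is a maximal free set in }(\x^t,y^t),\qquad\text{and}\qquad A_t\setminus\{t\}\subseteq A_{t-1}\ \text{ if }t\ge2.
\]
Its \emph{cost} is the number of $t$ with $t\in A_t$. We write $c(\x^T,y^T)$ for the least cost of a chain.

\begin{lemma}[From a chain to an expert]\label{lem-decode}
If $c(\x^T,y^T)\le m$, then some $g\in\CG_m$ has $g(\x^t)=y_t$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
Take a chain for which $I=\{i:i\in A_i\}$ has at most $m$ elements. If $i\in A_t$ and $i<t$, then $i\in A_{t-1}$. So the set $\{t:i\in A_t\}$ is an interval $\{i,\dots,e_i\}$ when $i\in I$, and is empty otherwise. Give the expert the instructions $(y_i,e_i)$, $i\in I$, in increasing order of $i$, padded arbitrarily to length $m$.

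We show by induction that in round $t$ the expert outputs $y_t$, and that it reads an instruction if and only if $t\in I$. If this is true before round $t$, then the set held in round $t$ is
\[
B=\{i\in I:i<t\le e_i\}=A_t\setminus\{t\}.
\]
The label $y_t$ is admissible, because $B\subseteq A_t$. Both labels are admissible if and only if $B\cup\{t\}=A_t\cup\{t\}$ is free in $(\x^t,y^t)$. As $A_t$ is maximal, this happens if and only if $t\in A_t$. Thus for $t\notin I$ the first rule outputs $y_t$, and for $t\in I$ the second rule reads $(y_t,e_t)$ and outputs $y_t$.
\end{proof}

\begin{lemma}[A random order has a cheap chain]\label{lem-chain}
If $(\x^T,y^T)$ is realizable and $\sigma$ is a uniformly random permutation of $[T]$, then
\[
\mathbb{E}_\sigma\bigl[3^{c(\x^\sigma,y^\sigma)}\bigr]\le(T+1)^{2d}.
\]
\end{lemma}

\begin{proof}
We generate $\sigma$ and a chain together, starting from the last round. Set $S=[T]$ and $F=\emptyset$. For $t=T,T-1,\dots,1$:
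\begin{enumerate}
\item[(a)] enlarge $F$, by any fixed rule, to a maximal free set in $(\x_i,y_i)_{i\in S}$, and record it as $F_t$;
\item[(b)] draw $\sigma(t)$ uniformly from $S$, and remove it from $S$ and from $F$.
\end{enumerate}
After (b), the set $F$ is free in the remaining sample, since a restriction of a realizable sample is realizable. So (a) is always possible. The resulting permutation is uniform, and the sets $A_t=\sigma^{-1}(F_t)$ form a chain for $(\x^\sigma,y^\sigma)$ of cost $M=\sum_t1\{\sigma(t)\in F_t\}$.

The set $F_t$ is fixed before $\sigma(t)$ is drawn. Given all earlier draws, the event $\sigma(t)\in F_t$ therefore has probability $|F_t|/t\le d/t$. Taking conditional expectations one draw at a time,
\[
\mathbb{E}\bigl[3^M\bigr]\le\prod_{t=1}^T\Bigl(1+\frac{2d}{t}\Bigr)\le\prod_{t=1}^T\Bigl(1+\frac1t\Bigr)^{2d}=(T+1)^{2d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
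Take $\CG=\CG_m$ with $m=\lfloor\log_3((T+1)^{3d}/\delta)\rfloor$. Then $\log|\CG|\le m\log(2T)$, which gives the stated size.

Let $E$ be the set of $\x^T$ that have a realizable labeling $y^T$ with $c(\x^T,y^T)\ge m+1$. By Lemma~\ref{lem-decode}, the cover succeeds outside $E$. Fix any $\x^T$. The realizable labelings of $\x^\sigma$ are the sequences $y^\sigma$, where $y^T$ is one of the at most $(T+1)^d$ realizable labelings of $\x^T$. By a union bound, Markov's inequality and Lemma~\ref{lem-chain},
\[
\Pr_\sigma[\x^\sigma\in E]\le(T+1)^d\cdot\frac{(T+1)^{2d}}{3^{m+1}}\le\delta.
\]
Averaging over $\x^T\sim\mu$ gives $\mu(E)\le\delta$ for every exchangeable $\mu$.

For $T\ge e^9$ we have $\log(T+1)\le\log(2T)\le1.08\log T$. Since $\log3>1.08$, the last claim follows.
\end{proof}

\begin{example}
Let $\CH$ consist of the zero function and the indicators of single points, and let the features be distinct. Along the all-zero labeling, both labels are realizable in every round, so an expert that held nothing would need $T$ instructions. Once position $1$ is held, however, only the label $0$ is admissible. Hence the single instruction $(0,T)$ produces this labeling. The indicator of $\x_j$, for $j>1$, has the chain $A_t=\{1\}$ for $t<j$ and $A_t=\{j\}$ for $t\ge j$. It is produced by the two instructions $(0,j-1)$ and $(1,T)$.
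\end{example}

\begin{corollary}\label{cor-regret}
Let $d\ge1$ and $T\ge e^9$, and let $\CP$ be any class of exchangeable distributions. In cases (i), (ii) and (iii) of Proposition~\ref{prop-regret}, the regret $\tilde r_T(\CH,\CP)$ is at most
\[
5d\log^2T+2,\qquad\sqrt{\tfrac52\,dT\log^2T}+1,\qquad\text{and}\qquad\tfrac5\eta\,d\log^2T+1,
\]
respectively.
\end{corollary}

\begin{proof}
With $\delta=1/T$, Theorem~\ref{th-main} gives $\log|\CG|\le(4d+1)\log^2T\le5d\log^2T$.
\end{proof}

\subsection{Classes with More Than Two Values}\label{sec-multi}

The argument barely uses that the labels are binary. We record this because it explains the second logarithm, and we do not claim the resulting bound as new.

The \emph{Natarajan dimension} of $\CH\subseteq[k]^{\CX}$ is the largest $d$ for which there are $d$ features and two-element sets $L_1,\dots,L_d\subseteq[k]$ such that every labeling in $L_1\times\dots\times L_d$ is realizable. Natarajan's lemma states that any $\x^T$ then has at most $(k^2T)^d$ realizable labelings \citep[Lemma~29.4]{shalev2014}.

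\begin{proposition}\label{prop-multi}
A class $\CH\subseteq[k]^{\CX}$ of Natarajan dimension $d$ has a cover $\CG$ by $[k]$-valued experts, with respect to all exchangeable distributions and at confidence $\delta$, such that
\[
\log|\CG|\le\bigl(3d\log(T+1)+2d\log k+\log(1/\delta)\bigr)\log_3(k^2T).
\]
\end{proposition}

\begin{proof}
A free set is now a set of pairs $(i,b')$, with distinct positions $i$ and with $b'\ne y_i$, such that making any subset of the substitutions $y_i\to b'$ gives a realizable sample. It has at most $d$ elements. Read ``$t\in A$'' as saying that $A$ has a pair at position $t$, and $A\setminus\{t\}$ as removing that pair. An instruction $(b,b',e)\in[k]^2\times[T]$ tells the expert to output $b$ and to hold $(t,b')$ through round $e$.

In the proof of Lemma~\ref{lem-decode}, each pair $(i,b')$ that occurs in the chain again occupies an interval of rounds starting at $i$, and $y_t$ is again admissible. A label $b'\ne y_t$ is admissible if and only if $B\cup\{(t,b')\}$ is free. By maximality, such a label exists if and only if $t\in A_t$. So that lemma still holds, and the proof of Lemma~\ref{lem-chain} is unchanged. Using Natarajan's lemma in the union bound, we may take $m=\lfloor\log_3((T+1)^{3d}k^{2d}/\delta)\rfloor$. There are at most $(k^2T)^m$ experts.
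\end{proof}

\begin{remark}
Rounding a $[0,1]$-valued class of pseudo-dimension $d$ monotonically to $T$ levels gives a class of Natarajan dimension at most $d$. For fixed $\delta$, Proposition~\ref{prop-multi} thus yields a cover of accuracy $1/T$ and log-size $O(d\log^2T)$. \citet{wu2026} exhibit a class of pseudo-dimension one that requires log-size $\Omega(\log^2T)$ at this accuracy. So the second logarithm, although removable for two labels, is necessary for $T$ labels.
\end{remark}

\section{Conclusions}

The covering theorem of \citet{wu2022} follows from two facts about maximal free sets. Such a set determines each label outside it from the others, and in a random order it can be maintained backward with $O(d\log T)$ expected changes. The only expensive part of an instruction is the round in which a held position is released. We leave open whether, for binary classes, these rounds can be described cheaply enough to reach the $O(d\log T)$ bound of \citet{wu2026} without counting free sets.

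\end{document}
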